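\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{restated}{Proposition~\ref{prop-networks}}
\theoremstyle{definition}
\newtheorem{exmp}[theorem]{Example}

\newcommand{\SNOPT}{\textsf{SN-Opt}}
\newcommand{\SNTARE}{\textsf{SN-Tare}}

\title{A Short Consistency Proof for the \SNOPT{} Encoding\\
of Linear Inequalities into SAT}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear inequality over bounded integer variables can be encoded into
SAT by a chain of sorting networks that computes the digits of its left
hand side, together with clauses that compare these digits with the
bound. Ab{\'\i}o, Mayer-Eichberger and Stuckey proved that, for order
encoded variables and domain consistent sorting networks, unit
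propagation on this encoding detects every inconsistency. Their proof
consists of two inductions on the length of the chain.

In this paper we give a direct proof of their theorem. From a
conflict-free fixpoint of unit propagation we read off one integer carry
for each network. These carries satisfy one linear inequality per digit,
and a weighted sum of the inequalities is the original constraint.
\end{abstract}

\section{Introduction}
\label{section-introduction}

This paper is about \emph{linear integer (LI) constraints}
\[
  C:\quad a_1x_1+\cdots+a_nx_n\leqslant a_0,
\]
with positive integer coefficients $a_1,\ldots,a_n$, an integer bound
$a_0\geqslant0$ and integer variables $x_i\in[0,d_i]$. Any satisfiable
linear inequality with integer data and bounded variables takes this
form after shifting and reflecting its variables. When every $d_i$ is
$1$, the constraint is called \emph{pseudo-Boolean (PB)}.

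A basic requirement on a SAT encoding of $C$ is \emph{consistency}: unit
propagation should find a conflict as soon as the domains of the
variables exclude all solutions. \citet{Een06} encoded PB constraints by
adding up the left hand side with sorting networks and comparing the
result with $a_0$ digit by digit. \citet{Abio20} extended this
construction to LI constraints under the name \SNOPT. They proved that
it is consistent when its networks are domain consistent, and so settled
a question left open by E\'en and S\"orensson.

Their proof \citep[Section~5.4 and Appendix~A]{Abio20} is the only one
we know of. It begins with a three-part lemma that lists the literals
propagated when the lower bounds of the variables attain $a_0$ exactly.
The lemma is proved by induction, removing the lowest network and
treating its carries as variables of a smaller constraint. A second
induction compares the quotients and remainders of the two sides of $C$
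on division by the base, and calls the lemma when the quotients agree.

The proof given here rests on a familiar fact about column addition. Let
$s_j$ be the sum of column $j$, and let $\varepsilon_j$ be digit $j$ of
$a_0$ in base $b$. To show that $\sum_j b^js_j\leqslant a_0$, it is
enough to find numbers $c_j$, zero at both ends, with
\[
  s_j+c_{j-1}\leqslant\varepsilon_j+b\,c_j\qquad\text{for every }j.
\]
They need not be the true carries. We show that a conflict-free fixpoint
of unit propagation supplies such numbers: count the leading true carry
literals of each network, and add one unless the comparison with $a_0$
has reached that network.

The contributions of the paper are the following.
\begin{itemize}
\item A proof of the consistency of \SNOPT{} that checks the inequality
  above for a single network and then sums. It needs no induction over
  the chain, no lemma for the case of equality and no lexicographic
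  comparison, and it never computes the digits of the left hand side.
\item An explicit account of what the networks must do. The proof works
  in any mixed radix and uses two standard propagation properties, one
  forward and one backward. An example shows that the forward property
  alone is not enough.
\end{itemize}
The theorem and the encoding are not ours. Neither is the observation
that a saturated network hands a false carry down to the previous one,
which comes from the lemma of \citet{Abio20}. What is new is the choice
of the $c_j$, which turns this local observation directly into the
theorem.

Section~\ref{section-preliminaries} fixes the terminology and the two
properties of the networks. Section~\ref{section-LI} describes the
encoding and proves the theorem, and Section~\ref{section-conclusion}
concludes. Appendix~\ref{section-proofs} checks the two properties for
the reduced clause sets used in implementations. It is not needed for
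domain consistent networks.

\section{Propagation and Sorters}
\label{section-preliminaries}

\subsection{Unit Propagation}

Under a partial assignment, each literal is true, false or undefined. A
partial assignment is \emph{closed} for a CNF formula if, whenever all
the literals of a clause other than one literal $\ell$ are false, $\ell$
is true. Unit propagation either finds a conflict or extends its
starting assignment to a closed one.

\subsection{Order Encoding and Consistency}
\label{section-consistency}

The \emph{order encoding} of $x_i$ has Boolean variables
$x_i^1,\ldots,x_i^{d_i}$, where $x_i^l$ stands for $x_i\geqslant l$, and
clauses $x_i^{l+1}\rightarrow x_i^l$. Non-empty domains
$D_i\subseteq[0,d_i]$ are represented by the partial assignment that
makes $x_i^l$ true for $l\leqslant\min D_i$ and false for $l>\max D_i$.

An encoding of $C$ is \emph{consistent} if unit propagation from this
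assignment finds a conflict whenever $C$ has no solution in
$D_1\times\cdots\times D_n$. Since the coefficients are positive, there
is a solution exactly when $\sum_i a_i\min D_i\leqslant a_0$. An
encoding of a relation among Boolean variables is \emph{domain
consistent} if, from any partial assignment to these variables, unit
propagation finds a conflict when no solution extends the assignment,
and otherwise derives every literal over these variables that holds in
all such solutions.

\subsection{Sorters}
\label{section-sorters}

A \emph{sorter} is a set of clauses with some input lists of literals,
having $e$ entries in total, and with outputs $y^1,\ldots,y^e$. Each
input list represents a number in unary, with its ones first, and $y^l$
stands for ``at least $l$ entries are true''. The clauses must admit
these intended values. We read $y^0$ as the constant true, and any entry
beyond the end of an input list or of the outputs as the constant false.

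We use the following two properties. Take any closed assignment, and
choose in each input list an initial segment, possibly empty, whose
entries are all true. Let $t$ be the total length of the segments.
\begin{itemize}
\item[(F)] The outputs $y^1,\ldots,y^t$ are true.
\item[(B)] If $y^{t+1}$ is false, then the entry that follows each
  segment is false.
\end{itemize}
Both conclusions are logical consequences of the meaning of the outputs.
Hence every domain consistent encoding of a sorting network has (F) and
(B), by the definition of domain consistency.

Repeated inputs do no harm. The clauses are then obtained by
substituting literals for distinct input variables. Giving each of these
variables the value of its substitute turns a closed assignment for the
new clauses into a closed assignment for the old ones, so (F) and (B)
carry over.

Implementations often keep only the implications from inputs to outputs,
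and merge the lists instead of sorting them from scratch. This preserves
both properties.

\begin{proposition}\label{prop-networks}
Every correct network of merging blocks, encoded by the implications
from the inputs of each block to its outputs, has properties
\textup{(F)} and \textup{(B)}.
\end{proposition}

The Appendix gives the definitions and the proof. The proposition covers
comparator networks \citep{Een06,Asin11}, totalizers \citep{Bailleux03}
and the mixed networks of \citet{Abio13}. It is essentially known from
these papers and from \citet{Karpinski15}.

\section{Encoding Linear Integer Constraints with Sorters}
\label{section-LI}

\subsection{Background}

The encodings in this family write the coefficients in some radix and
add each column with a sorter. They differ in how they impose the bound.
\citet{Bailleux09} and \citet{Manthey14} add a constant, the
\emph{tare}, to both sides, so that forbidding one output is enough. The
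encoding \SNTARE{} of \citet{Abio20} does the same for LI constraints.
The circuit is then monotone. Building on \citet{Bessiere09},
\citet{Abio20} use this to prove \SNTARE{} consistent by inspecting a
conflict-free state of unit propagation.

The tare depends on $a_0$, which is inconvenient when the bound is
tightened during optimization. \SNOPT{} has no tare, and a new bound
costs only one clause per digit. The price is that extracting digits
requires negation, so the circuit is no longer monotone. We also inspect
a conflict-free state, but we use it to produce carries.

\subsection{The \SNOPT{} Encoding}
\label{section-encoding}

Fix integer radices $b_0,\ldots,b_m\geqslant2$, with weights $w_0=1$ and
$w_{j+1}=w_jb_j$, such that $w_{m+1}$ exceeds both $a_0$ and
$\sum_i a_id_i$. A fixed base $b$ is the case $w_j=b^j$. Write
\[
  a_i=\sum_{j=0}^m w_jA_{ij}\quad(1\leqslant i\leqslant n),\qquad
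  a_0=\sum_{j=0}^m w_j\varepsilon_j,\qquad
  0\leqslant A_{ij},\,\varepsilon_j<b_j .
\]
The encoding has a \emph{layer} for each $j=0,\ldots,m$, made of three
parts.

\paragraph{The sorter.}
It has outputs $y_j^1,\ldots,y_j^{e_j}$. For each $i$ it receives the
list $x_i^1,\ldots,x_i^{d_i}$ with every entry repeated $A_{ij}$ times
in a row. If $j>0$, it also receives the \emph{carry list}
$y_{j-1}^{b_{j-1}},y_{j-1}^{2b_{j-1}},\ldots$ of the previous layer. The
last layer has no carries: $w_me_m\leqslant\sum_i a_id_i<w_{m+1}$, so
$e_m<b_m$.

\paragraph{The digit.}
For $0<k<b_j$, the variable $o_j^k$ says that digit $j$ of the sum is at
least $k$. It is defined by the \citet{Tseytin68} transformation of
\begin{equation}\label{eq-digit}
  o_j^k\;\leftrightarrow\;
  \bigvee_{q\geqslant0}\Bigl(y_j^{b_jq+k}\wedge\neg y_j^{b_j(q+1)}\Bigr).
\end{equation}
We read $o_j^0$ as true and $o_j^{b_j}$ as false. Each disjunct with
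$b_jq+k\leqslant e_j$ has a name $g$, and the clauses include
$y_j^{b_jq+k}\wedge\neg y_j^{b_j(q+1)}\rightarrow g$ and
$g\rightarrow o_j^k$. So in a closed assignment:
\begin{itemize}
\item[(D)] Suppose $y_j^{b_j(q+1)}$ is false. If $y_j^{b_jq+k}$ is true,
  then so is $o_j^k$. If $o_j^k$ is false, then so is $y_j^{b_jq+k}$.
\end{itemize}
With our constants, (D) also holds trivially when $k=0$, $k=b_j$ or
$b_jq+k>e_j$.

\paragraph{The bound clause.}
If all higher digits reach those of $a_0$, then digit $j$ may not exceed
$\varepsilon_j$:
\begin{equation}\label{eq-bound}
  \neg o_j^{\varepsilon_j+1}\;\vee\;
  \bigvee_{j<k\leqslant m}\neg o_k^{\varepsilon_k}.
\end{equation}
Once the constants are removed, \eqref{eq-digit} and \eqref{eq-bound}
are the definitions and clauses of \citet{Abio20}.

\subsection{Consistency of the Encoding}
\label{section-main}

\begin{theorem}[\citealp{Abio20}]\label{theo-main}
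If its sorters have properties \textup{(F)} and \textup{(B)}, in
particular if they are domain consistent, then the \SNOPT{} encoding of
$C$ is consistent.
\end{theorem}

\begin{proof}
Let $v_i=\min D_i$, and suppose that unit propagation ends without a
conflict. All truth values below refer to the resulting closed
assignment. We must show that $\sum_i a_iv_i\leqslant a_0$. Put
$s_j=\sum_i A_{ij}v_i$. It suffices to find numbers $c_j$ with
$c_{-1}=c_m=0$ and
\begin{equation}\label{eq-column}
  s_j+c_{j-1}\;\leqslant\;\varepsilon_j+b_jc_j
  \qquad(0\leqslant j\leqslant m).
\end{equation}
Indeed, when we multiply \eqref{eq-column} by $w_j$ and sum over $j$,
the $c_j$ cancel and $\sum_i a_iv_i\leqslant a_0$ remains.

Let $q_j\geqslant0$ be the least integer for which the carry literal
$u_j=y_j^{b_j(q_j+1)}$ is not true. Call layer $j$ \emph{active} if
$u_j$ is false and $o_k^{\varepsilon_k}$ is true for all $k>j$. Set
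$c_{-1}=q_{-1}=0$ and
\[
  c_j=\begin{cases}
    q_j   &\text{if layer $j$ is active,}\\
    q_j+1 &\text{otherwise.}
  \end{cases}
\]
Since $e_m<b_m$, layer $m$ is active and $c_m=q_m=0$.

Now fix $j$. The input lists of its sorter have true initial segments of
total length $t=s_j+q_{j-1}$, and for $j>0$ the segment of the carry
list is followed by $u_{j-1}$. The left side of \eqref{eq-column} is $t$
or $t+1$.

\begin{description}
\item[Layer $j$ is not active.]
  As $u_j$ is not true, (F) gives $t+1\leqslant b_j(q_j+1)=b_jc_j$, and
  \eqref{eq-column} follows.

\item[Layer $j$ is active.]
  The right side of \eqref{eq-column} is $h=b_jq_j+\varepsilon_j$. By
  \eqref{eq-bound}, $o_j^{\varepsilon_j+1}$ is false. So $y_j^{h+1}$ is
  false by (D), and $t\leqslant h$ by (F). This proves
  \eqref{eq-column} unless $t=h$ and $j>0$. In that case $u_{j-1}$ is
  false by (B), and $o_j^{\varepsilon_j}$ is true by (F) and (D). So
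  layer $j-1$ is active, and the left side of \eqref{eq-column} is
  $t=h$.\qedhere
\end{description}
\end{proof}

Additional clauses, such as learned clauses or those of earlier bounds,
do not affect the argument.

\begin{exmp}\label{example-carries}
Take $x_1+x_2+2x_3\leqslant2$ over Boolean variables, in base $2$ with
$m=2$. Then $(\varepsilon_0,\varepsilon_1,\varepsilon_2)=(0,1,0)$. Layer
$0$ is a comparator on $x_1$ and $x_2$, layer $1$ is a comparator on
$y_0^2$ and $x_3$, and layer $2$ is the single wire $y_2^1=y_1^2$. The
non-trivial bound clauses are $\neg o_2^1$ and
$\neg o_0^1\vee\neg o_1^1$.

If $x_1$ is set to true, then $y_0^1$ becomes true and $y_1^2$ becomes
false, while $y_0^2$ stays undefined. All $q_j$ are $0$, and layer $0$
is the only one that is not active. Thus $(c_0,c_1,c_2)=(1,0,0)$, and
the inequalities \eqref{eq-column} read
\[
  1+0\leqslant0+2\cdot1,\qquad
  0+1\leqslant1+2\cdot0,\qquad
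  0+0\leqslant0+2\cdot0 .
\]
The first of them would fail with the true carry, which is $0$.
\end{exmp}

The backward property cannot be removed from the theorem:

\begin{exmp}\label{example-backward}
In Example~\ref{example-carries}, replace the wire of layer $2$ by the
clauses $y_1^2\rightarrow p$, $y_1^2\rightarrow p'$ and
$p\wedge p'\rightarrow y_2^1$, with new variables $p$ and $p'$. This
sorter has (F) but not (B). Set $x_1$ and $x_3$ to true, which violates
the constraint. Apart from Tseytin names, unit propagation derives only
$y_0^1$, $y_1^1$, $\neg o_2^1$ and $\neg y_2^1$, and it finds no
conflict.
\end{exmp}

\section{Conclusion}
\label{section-conclusion}

We have given a direct proof that \SNOPT{} is consistent, in any mixed
radix and for all sorters with properties (F) and (B). The order in
which unit propagation works through the layers plays no role in it. A
conflict-free fixpoint already determines carries that satisfy the
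column inequalities \eqref{eq-column}, and these add up to the
constraint.

\appendix

\section{Proofs}
\label{section-proofs}

A \emph{merging block} has input lists $L_1,\ldots,L_r$ and outputs
$z^1,\ldots,z^k$. On $0/1$ inputs, it gives $z^l$ the value $1$ exactly
when at least $l$ inputs are $1$. Its clauses are the implications
\[
  \bigwedge_{i\,:\,p_i>0}L_i[p_i]\;\rightarrow\;z^{p_1+\cdots+p_r}
  \qquad
  \bigl(0\leqslant p_i\leqslant|L_i|,\quad
        1\leqslant p_1+\cdots+p_r\leqslant k\bigr).
\]
Two lists of length one give the three-clause comparator. Several lists
of length one give a direct sorter, and two arbitrary lists give a
totalizer node. A small $k$ gives the truncated versions of these.

A \emph{network} is an acyclic circuit of such blocks in which every
wire is used at most once as an input of a block. It may have no blocks,
as when a single list is passed on unchanged. It is \emph{correct} if,
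whenever its input lists are non-increasing $0/1$ lists, every block
receives non-increasing lists, and the output $y^l$ is $1$ exactly when
at least $l$ inputs are $1$.

The proof below follows the propagation path argument of
\citet[Section~6]{Karpinski15}.

\begin{restated}
Every correct network of merging blocks, encoded by the implications
from the inputs of each block to its outputs, has properties
\textup{(F)} and \textup{(B)}.
\end{restated}

\begin{proof}
Fix a closed assignment and true initial segments of total length $t$.
Evaluate the network with $1$ on the segments and $0$ on the other
inputs. Every block receives non-increasing lists, so every block output
of value $1$ is the conclusion of a clause whose premises have value
$1$. Going through the blocks in order, all wires of value $1$ are
therefore true. This gives (F).

For (B), let $u$ be the entry that follows one of the segments. If it
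lies beyond the end of its list, it is false by convention. Otherwise
raise its value to $1$. Raising one input of a block raises at most one
of its outputs, and each wire enters at most one block. So the wires
whose value changes form a path that starts at $u$, and by correctness
$y^{t+1}$ lies on it.

Each wire of the path after $u$ is the conclusion of a clause whose
premises now have value $1$. One of these premises is the preceding wire
of the path, since the conclusion had value $0$ before. The other
premises had value $1$ already, so they are true. Hence if a wire of the
path is false, then so is the preceding one. In particular, if $y^{t+1}$
is false, then so is $u$.
\end{proof}

\end{document}
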